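# Which Tables Can Be Completely Lifted? A Dichotomy for Exact Probabilistic Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

Lifted inference aims to reason about a population at a cost that barely depends on its size. We determine which sets of tables (potentials) allow this when the relational structure is unrestricted, with any number of arguments, logical variables and populations. For non-negative rational tables over a finite range, the dividing line is *balance*, the condition known to make ground inference polynomial. There are two results. (1) For balanced tables, every parfactor model can be compiled into a subtraction-free closed form in the population sizes. For a fixed model, exact inference then takes logarithmically many arithmetic operations, and inference to relative error $\varepsilon$ takes time polynomial in $\log(1/\varepsilon)$ and the logarithms of the sizes. (2) For every other set of tables, exact inference is $\#\mathrm P_1$-hard in some fixed model with one population. Moreover, some model with two populations has no such closed form, with no complexity assumption.

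## 1 Introduction

Poole [2003] proposed doing inference in relational models without constructing their groundings. Poole, Bacchus and Kisyński [2011] asked whether anything fundamental prevents this. Their lifted search takes polylogarithmic time in the population size when conditioning breaks the grounding into small components. It takes polynomial time when all parametrized random variables have at most one argument. They left the case of more arguments open.

Later work has mostly restricted the *structure* of a model and allowed arbitrary weights. Polynomial time is achievable with two logical variables [Van den Broeck, 2011; Van den Broeck et al., 2014]. It is also achievable for extensions based on domain recursion [Kazemi et al., 2016], counting quantifiers [Kuželka, 2021] and an ordered domain [Tóth et al., 2026]. In the other direction, Jaeger [2015] gave conditional lower bounds, and Beame et al. [2015] constructed a three-variable sentence whose model count is $\#\mathrm P_1$-complete.

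Structure is only one of the reasons why ground inference can be easy. The other lies in the *tables*. Parity constraints, for instance, can be counted on any graph, however densely connected. This second reason is completely understood for ground models [Bulatov, 2013; Dyer and Richerby, 2013; Cai et al., 2011]: inference is polynomial for balanced tables and #P-hard otherwise.

That classification leaves both lifted questions open. On the easy side, the ground algorithm visits every random variable, so its cost is polynomial in the population size. On the hard side, the reductions take an arbitrary graph as input, whereas a fixed relational model supplies just one highly symmetric graph for each population size.

We answer both questions. Balanced tables always allow inference with logarithmically many operations, even when the grounding has large treewidth. Unbalanced tables always allow a hard model. Unless $\#\mathrm P_1\subseteq\mathrm{FP}$, there is therefore nothing in between: if all models over a set of tables can be solved in polynomial time, they can all be solved with logarithmically many arithmetic operations.

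The algorithm builds on several earlier ideas.

- The relation that we call a fork comes from Bulatov and Dalmau [2006] and Dyer and Richerby [2013]. Our product formula is a version of one by Cai et al. [2011].
- Well-quasi-orders were applied to forks by Aichinger et al. [2014].
- For linear equations, eventual polynomial growth of dimensions follows from the theory of FI-modules [Church et al., 2014]. Sam and Snowden [2017] prove such results by ordering the underlying set, as we do.
- Klin et al. [2015] use Ramsey theory to obtain order-invariant solutions of symmetric constraint problems.

The step that makes weighted counting possible is in Section 3.5. Exchangeability leaves only boundedly many unknown ratios of probabilities. Writing an equation for each ratio at the *last* variable where it is needed gives a triangular system.

## 2 Background

Fix a finite **range** $D$. A **table** is a function $\phi:D^k\to\mathbb Q_{\ge0}$ for some $k\ge0$.

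There are $s$ types. The **population** of type $i$ has $n_i\ge 0$ individuals, numbered $1,\dots,n_i$, and different populations are disjoint. Write $\mathbf n=(n_1,\dots,n_s)$. In running times, $n$ is the largest size, taken to be at least 2.

A **parametrized random variable (PRV)** is a functor applied to typed parameters. Every application of a functor to individuals of the right types is a random variable with values in $D$.

A **parfactor** consists of a list of parameters, some constraints $x\ne y$ between them, a tuple of PRVs over these parameters, and a table. Listing the parameters explicitly follows Milch et al. [2008]. The parfactor contributes one ground factor for each substitution of individuals that obeys the constraints. A random variable may occur more than once in a factor.

For a set $\Gamma$ of tables, a **$\Gamma$-model** is a finite set of functors and parfactors with tables in $\Gamma$. The **weight** $W(\sigma)$ of an assignment $\sigma$ to all random variables is the product of the ground factors. A **solution** is an assignment of positive weight. The **partition function** is $Z(\mathbf n)=\sum_\sigma W(\sigma)$, and when it is positive the probability of $\sigma$ is $W(\sigma)/Z(\mathbf n)$. Named individuals and observations are treated in Section 3.6.

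### 2.1 Balanced Tables

A non-negative matrix is **block-rank-one** if any two of its rows are linearly dependent or have disjoint supports.

Take a finite ground model with tables in $\Gamma$, and two disjoint non-empty sets of its variables. Summing out the other variables gives a matrix, with rows indexed by assignments to the first set and columns by assignments to the second. The set $\Gamma$ is **balanced** if all these matrices are block-rank-one.

For finite $\Gamma$, Cai et al. [2011] prove that balance is decidable. They also prove that ground partition functions are computable in polynomial time if $\Gamma$ is balanced, and are #P-hard otherwise.

**Example 1.** Let $D=\{0,1,*\}$ and let $w>0$ be rational. Put $\phi(a,b,c)=1$ if $a,b,c$ are bits with even sum, $\phi(*,*,*)=w$, and $\phi=0$ elsewhere.

The set $\{\phi\}$ is balanced. In a connected ground model with at least one factor, the solutions are the all-$*$ assignment and the words of a linear code. The former gives a block of its own. The latter give rows that are constant on cosets of one subspace. Several components give a tensor product of such matrices and of vectors.

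Now consider the parfactor
$$\phi\big(R(t,x,y),\,R(t,y,z),\,R(t,x,z)\big),$$
where $t$ ranges over $n_1\geq1$ individuals and $x,y,z$ range over $n_2\ge1$ individuals. For each $t$, either every $R(t,y,z)$ is $*$, or $R(t,y,z)=R(t,1,y)+R(t,1,z)$ modulo 2. Hence
$$Z=\big(2^{\,n_2-1}+w^{\,n_2^3}\big)^{n_1}.$$

### 2.2 Closed Forms

An **expression** is built from positive rationals by addition, multiplication, division, and raising to a power that is a polynomial in $\mathbf n$ with rational coefficients.

Small populations may behave differently from large ones. Given a threshold $N$, a **regime** fixes some of the sizes at values below $N$ and lets the others range over all values at least $N$. There are finitely many regimes.

We say that $Z$ has a **closed form** if there is an $N$ such that, on each regime, $Z$ is either identically zero or equal to one expression whose exponents take non-negative integer values there.

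The class $\#\mathrm P_1$ consists of the #P functions with unary input. Hardness is with respect to polynomial-time Turing reductions.

**Theorem 1.** *Let $\Gamma$ be a set of non-negative rational tables over a finite range.*

*(a) If $\Gamma$ is balanced, the partition function of every $\Gamma$-model has a closed form, which can be computed from the model. For a fixed model, $Z(\mathbf n)$ can be computed with $O(\log n)$ arithmetic operations, and to relative error $\varepsilon$ in time polynomial in $\log n$ and $\log(1/\varepsilon)$.*

*(b) If $\Gamma$ is not balanced, there is a $\Gamma$-model with one population for which computing $Z(n)$, given $n$ in unary, is $\#\mathrm P_1$-hard. So is computing exactly the joint distribution of a fixed finite set of its random variables.*

*(c) If $\Gamma$ is not balanced, there is a $\Gamma$-model with two populations whose partition function has no closed form.*

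A strictly positive table in a balanced set must be a product of one-argument tables. The interactions covered by (a) therefore involve determinism. By (b), any single positive table with an interaction is enough to build a hard model.

## 3 Lifted Inference for Balanced Tables

Fix a model over a balanced set $\Gamma$. Let $d\ge1$ bound the arity of its functors and the number of parameters in its parfactors.

A **pin** is a one-argument table that is 1 at one value and 0 elsewhere. Adding pins preserves balance. To see this, remove the pins from a ground model, and move the pinned variables that were summed out into the row set. The resulting matrix is block-rank-one. The original matrix is obtained from it by selecting rows and zeroing rows and columns, and these operations preserve the property.

We may thus add a no-argument variable $v_0$, pinned to a value $a_0$, without changing $Z$.

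### 3.1 One Solution in Place of a Search

Order the random variables first by functor, and then lexicographically by arguments. Write $a\sim_v b$ if there are solutions $\sigma,\tau$ that agree on all variables before $v$ and have $\sigma(v)=a$ and $\tau(v)=b$. We call this a **fork** at $v$, and call $(\sigma,\tau)$ a **witness**. We allow $a=b$. In particular, $Z>0$ exactly when $a_0\sim_{v_0}a_0$.

Suppose that $Z>0$, and let $\mu_v$ be the marginal distribution of $v$. For $\mu_v(a)>0$ define
$$r_v(a,b)=\frac{\mu_v(b)}{\mu_v(a)},\qquad t_v(a)=\sum_{b:\,a\sim_v b}r_v(a,b).$$

**Lemma 2.** *Every solution $\sigma$ satisfies*
$$Z=W(\sigma)\prod_u t_u(\sigma(u)).\tag{1}$$
*If $(\sigma,\tau)$ witnesses $a\sim_v b$, then*
$$r_v(a,b)=\frac{W(\tau)}{W(\sigma)}\prod_{u>v}\frac{t_u(\tau(u))}{t_u(\sigma(u))}.\tag{2}$$

*Proof.* Write the joint distribution of $u$ and its predecessors as a matrix, with one column for each value of $u$. It is block-rank-one by balance, or because it has one row if $u$ is first. So the supports of its non-zero rows are equal or disjoint, and they are the classes of $\sim_u$.

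The rows with a given support are proportional, and their sum is the restriction of $\mu_u$ to that support. Given that the predecessors of $u$ agree with $\sigma$, the probability that $u=\sigma(u)$ is therefore $1/t_u(\sigma(u))$. The chain rule gives (1).

For (2), equate the right sides of (1) for $\sigma$ and $\tau$. The terms before $v$ cancel, and $t_v(a)/t_v(b)=r_v(a,b)$. ∎

**Example 2.** In Example 1, the only forks between different values are those between $0$ and $*$ at $R(t,1,1)$, and between $0$ and $1$ at $R(t,1,y)$ for $y\ge2$.

The last fork of the second sort is at $R(n_1,1,n_2)$. All later variables are determined by their predecessors, so (2) gives the ratio 1. By exchangeability, this is the ratio at every fork of that sort.

The last fork of the first sort is at $R(n_1,1,1)$. There (2) now gives $r(0,*)=w^{n_2^3}/2^{n_2-1}$. Applying (1) to the all-zero solution recovers the formula for $Z$.

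To do this for every model, we must locate the forks, describe witnesses, and count the terms of (1) and (2), all without grounding a large population.

### 3.2 Locating the Forks

The **shape** of a random variable consists of its functor and the relations $<,=,>$ between its arguments of the same type.

The distinct arguments of a variable cut the remaining individuals of each population into intervals, possibly empty. The **gap vector** of the variable lists the lengths of these intervals. For example, $R(7,3)$ in a population of size 10 has gaps $(2,3,3)$. A shape and a gap vector together determine both the variable and $\mathbf n$.

**Lemma 3.** *There is an integer $K\ge1$ such that $\sim_v$ depends only on the shape of $v$ and on its gap vector with entries above $K$ replaced by $K$.*

*Proof.* Delete an individual that is not an argument of $v$, and renumber the rest in order. Solutions restrict to solutions, since each ground factor of the smaller model is a ground factor of the larger one. The order of the remaining variables does not change. Hence witnesses restrict to witnesses.

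For a fixed shape and fixed $a,b$, the gap vectors for which $a\sim_v b$ fails thus form an upward-closed set. By Dickson's lemma, this set has finitely many minimal elements. Take $K$ at least as large as all their entries, over all shapes and all $a,b$. A vector dominates one of these elements exactly when its truncation at $K$ does. ∎

The shape and the truncated gap vector form the **kind** of $v$. There are finitely many kinds. Once $K$ is known, the forks of each kind can be found from one grounding of bounded size.

### 3.3 Regular Witnesses

**Example 3.** Require that the Boolean variables $R(x,y)$ and $R(y,x)$ differ whenever $x\ne y$. With two or more individuals, no solution is invariant under all permutations. There is still a solution with a short description: make $R(x,y)$ true exactly when $x<y$.

Descriptions that use the order always suffice. A **layout** presents each population as a fixed finite sequence of **marked** individuals and **runs**. A run is an interval whose length may vary.

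The **pattern** of a tuple of individuals records three things:

- which entries are which marked individuals;
- which run contains each other entry;
- the order relations between entries in the same run.

The pattern of a random variable consists of its functor and the pattern of its arguments. A **regular assignment** is a map from the finitely many patterns of variables to $D$. It specifies an assignment for every choice of run lengths.

**Lemma 4.** *Fix a layout and a variable $v$ whose arguments are all marked. Then $a\sim_v b$ holds for all run lengths if and only if one pair of regular assignments witnesses it for all run lengths. This can be decided, and such a pair can be found when it exists.*

*Proof.* Under a regular assignment, the value of a ground factor depends only on its parfactor and on the pattern of its substitution. Since the arguments of $v$ are marked, whether $u<v$ depends only on the pattern of $u$. All these patterns occur when every run has length $d$. So a regular pair that is a witness at length $d$ is a witness at all lengths. There are finitely many pairs to check.

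It remains to show that a regular witness exists if the fork holds at all lengths. Let there be $h$ runs. Give each of them a large length $L$, number its positions $1,\dots,L$, and take any witness.

For $J\subseteq\{1,\dots,L\}$ with $|J|\le d$, restrict the witness to the marked individuals and to the positions in $J$ of every run. After renumbering in order, call the result the colour of $J$. The number of colours does not depend on $L$. By Ramsey's theorem, for large $L$ there is a set $H$ of $hd$ positions within which the colour of $J$ depends only on $|J|$.

Divide $H$ into $h$ consecutive groups of size $d$, and keep only the $i$th group in the $i$th run. The restricted pair is still a witness. Two remaining variables with the same pattern use position sets $J,J'$ of equal size, and the increasing bijection from $J$ to $J'$ takes one variable to the other. So they receive the same values, and the pair is regular. ∎

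This also lets us compute $K$, in the manner of Valk and Jantzen [1985]. Given a candidate $K$, find all forks whose gap vectors have entries at most $K$. For each of them, turn the gaps of length $K$ into runs and mark all other individuals. Then use Lemma 4 to test whether the fork holds for all run lengths.

Because forks survive the deletion of individuals, the candidate satisfies Lemma 3 exactly when all these tests succeed. Trying $K=1,2,\dots$ therefore terminates.

### 3.4 Counting

Put $B=(d+1)(K+1)$, and fix a regime for the threshold $3B$. We use the following layout. A population of size below $3B$ is entirely marked. Every other population consists of $B$ marked individuals, a run of length $m_i=n_i-2B\ge B$, and $B$ more marked individuals.

**Lemma 5.** *The following hold on the regime.*

*(i) The number of random variables with a given kind and pattern is a computable polynomial in $\mathbf n$. It is either always zero or always positive.*

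*(ii) Each kind occurs for all $\mathbf n$ or for none. If it occurs, its last variable has only marked arguments, and has the same pattern for all $\mathbf n$.*

*(iii) The weight of a regular solution is a product of positive rationals raised to computable polynomials in $\mathbf n$.*

*Proof.* (i) The count is a product over populations, and only populations with a run need attention. Suppose that the pattern has $j$ distinct arguments in a run of length $m_i$. If $j=0$, the gap containing the run has length at least $K$, so the truncated gaps of this population are fixed.

If $j\ge1$, placing the arguments amounts to choosing non-negative integers with $c_0+\dots+c_j=m_i-j$. Each $c_l$, plus a fixed non-negative number, is a gap. The other gaps are fixed. Unless the kind is incompatible with the pattern, it requires each $c_l$ either to equal, or to be at least, a given number between $0$ and $K$.

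Let these numbers have sum $c$, and let $\ell$ of the conditions be of the second form. Since $m_i\ge B>j+c$, there are no choices if $\ell=0$. Otherwise the number of choices is
$$\binom{m_i-j-c+\ell-1}{\ell-1}>0.$$

(ii) Call a gap long if its length is at least $K$. In a population of size at least $3B$, the truncated gaps prescribed by a kind can be realized exactly when at least one of them is long. This does not depend on the size.

In each population, give every long gap except the first the length $K$. This maximizes all arguments simultaneously, so it gives the last variable of the kind. The arguments before the first long gap are at fixed positions among the first $B$ individuals. Those after it are at fixed positions among the last $B$.

(iii) Group the substitutions of each parfactor by pattern. A pattern with $j_i$ distinct individuals in run $i$ occurs $\prod_i\binom{m_i}{j_i}$ times, and all its ground factors have the same value. ∎

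### 3.5 Exchangeability and the Last Fork

Two variables of the same shape are related by permutations of the populations, so they have the same marginal. We may therefore write $r_v(a,b)=r(\kappa,a,b)$, where $\kappa$ is the shape of $v$. These ratios depend on $\mathbf n$, but their number is bounded.

*Proof of Theorem 1(a).* Fix a regime. The kind of $v_0$ is constant on it, so $Z$ is either always zero or always positive there. Assume that it is positive.

Call $(\kappa,a,b)$ **active** if $a\sim_v b$ for some $v$ of shape $\kappa$, and let $v(\kappa,a,b)$ be the last such variable. By Lemma 3, this is the last variable of its kind. By Lemma 5(ii), its arguments are marked. That lemma also shows that the active triples, their last variables and the order of these variables are the same throughout the regime.

We process the active triples in decreasing order of their last variables. Consider $(\kappa,a,b)$ and $v=v(\kappa,a,b)$. The fork holds for all sufficiently long runs, and hence, by deletion, for all run lengths. Lemma 4 supplies a regular witness $(\sigma,\tau)$.

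Insert this witness into (2), and group the variables $u>v$ by kind and pattern. Within a group, $\sigma(u)$, $\tau(u)$ and the function $t_u$ do not depend on $u$. By Lemma 5, the right side of (2) becomes a fixed expression in finitely many quantities $t_u(a')$ with $u>v$.

Each such quantity is a non-empty sum of ratios $r(\kappa',a',b')$, where $\kappa'$ is the shape of $u$ and $a'\sim_u b'$. For each of these ratios,
$$v(\kappa',a',b')\ \ge\ u\ >\ v.$$
So it has already been processed, and substitution gives an expression for $r(\kappa,a,b)$.

Finally, Lemma 4 applied to $a_0\sim_{v_0}a_0$ gives a regular solution. Grouping the terms of (1) in the same way gives an expression for $Z$. Every step is effective, and Algorithm 1 collects them.

The expression has fixed size and its exponents are at most $n^{O(1)}$. Repeated squaring evaluates it with $O(\log n)$ arithmetic operations.

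For the bit complexity, use floating-point numbers with $p$-bit mantissas, and measure error by $|\log(\text{computed}/\text{true})|$. All values are positive. An addition takes at most the larger of its input errors, and a multiplication or division at most their sum, in each case plus $O(2^{-p})$. Raising to the power $P$ turns an error $\eta$ into at most $P(\eta+O(2^{-p}))$.

The final error is thus $n^{O(1)}2^{-p}$, so $p=O(\log n+\log(1/\varepsilon))$ suffices. All intermediate values lie between $2^{-n^{O(1)}}$ and $2^{n^{O(1)}}$, so their floating-point exponents have $O(\log n)$ bits. ∎

> **Algorithm 1: Compiling a model with balanced tables**
>
> 1. Compute $K$ and the forks of every kind.
> 2. For each regime with threshold $3(d+1)(K+1)$:
>    1. If $a_0\not\sim_{v_0}a_0$, output 0 and go to the next regime.
>    2. Find the last variable of each active triple.
>    3. From the latest of these variables to the earliest, find a regular witness and express the ratio by (2).
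>    4. Find a regular solution and output the expression given by (1).

### 3.6 Queries, Observations and Counting Branching

A population can be split into a fixed number of groups, each treated as a new type. Every functor and parfactor is then replaced by one copy for each way of assigning groups to its parameters. The tables do not change.

A named individual is a group of size one. Observations of one-argument PRVs divide a population into boundedly many groups, and all observed values can be imposed by pins. A conditional probability is then a ratio of two partition functions with balanced tables. This proves the following.

**Corollary 6.** *Fix a model with balanced tables, and fix finitely many query variables and observed random variables. Allow further observations of one-argument PRVs on any individuals, specified by the sizes of the resulting groups. If the observations have positive probability, the conditional distribution of the query can be computed within the bounds of Theorem 1(a).*

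The algorithm also combines with the counting branching of Poole et al. [2011]. A **slice** of a parfactor is a table obtained by fixing the values of all its PRVs that have at most one argument.

**Corollary 7.** *Fix a model with one population whose slices together form a balanced set. Let $q$ be the number of joint values of the one-argument PRVs of an individual. Then $Z(n)$ can be computed with $O(n^{q-1}\log n)$ arithmetic operations, whatever the arities of the other PRVs.*

*Proof.* Branch on the no-argument PRVs and on the number of individuals with each joint value. There are $O(n^{q-1})$ branches, each weighted by a multinomial coefficient. If $q\ge2$, the required factorials are precomputed in $O(n)$ operations. Each branch leaves one of finitely many fixed models with $q$ populations and balanced tables, to which Theorem 1(a) applies. ∎

If every PRV has at most one argument, the slices are constants. Corollary 7 thus includes the polynomial bound of Poole et al. for such models with one population.

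## 4 Unbalanced Tables

Now let $\Gamma$ be unbalanced. The models in this section use only tables of $\Gamma$, with no pins or observations.

### 4.1 A Gadget

Some ground model gives a matrix $M$ with two rows that are linearly independent and have intersecting supports. Let $\Delta$ be the index set of the rows, and call its elements **colours**. A colour is a tuple of values in $D$. Put
$$A=(MM^{\mathsf T})^{|\Delta|}.$$

A chain of $2|\Delta|$ copies of the ground model realizes $A$. It has a tuple of variables at each end, and summing out its internal variables gives $A(a,b)$ when the ends have colours $a$ and $b$. We call this chain the **gadget**.

The matrix $MM^{\mathsf T}$ has a positive diagonal entry for every non-zero row of $M$. These colours therefore fall into **blocks**, with $A$ positive within each block and zero elsewhere. For such colours define
$$c(a,b)=\frac{A(a,b)^2}{A(a,a)\,A(b,b)}.$$

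The matrix $A$ is positive semidefinite and has the same kernel as $M^{\mathsf T}$. Hence $0\le c(a,b)\le1$, and $c(a,b)=1$ exactly when rows $a$ and $b$ of $M$ are proportional. Write $[a]$ for the class of colours whose rows are proportional to row $a$. The value $c(a,b)$ depends only on $[a]$ and $[b]$.

The two rows we started with give a value strictly between 0 and 1. Let $\theta\in(0,1)$ be the largest value of $c$ below 1.

### 4.2 Counting Cuts

A **parametrized graph** over one population has the ground instances of finitely many functors as its vertices. Its edges are given by finitely many **edge rules**. An edge rule is a parfactor with two PRVs and no table, and it contributes one edge for each substitution. Loops and parallel edges are allowed.

By splitting on equalities, we always arrange that the parameters of a rule are constrained to be distinct. Permutations of the population then act transitively on the edges of each rule.

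Suppose that the graph has two no-argument vertices $z_0,z_1$. Consider the labellings of its vertices by bits in which $z_0$ has label 0 and $z_1$ has label 1. An edge is **cut** if its ends have different labels. The **cut table** gives, for each vector $(k_j)$, the number of these labellings that cut exactly $k_j$ edges of rule $j$ for all $j$.

**Lemma 8.** *There is a parametrized graph $G_n$ for which computing the cut table from $n$ in unary is $\#\mathrm P_1$-hard.*

*Proof.* Beame et al. [2015, Theorem 3.1 and Lemma 3.3] give a relational sentence $\forall\bar x\,\psi(\bar x)$, with $\psi$ quantifier-free, whose weighted model count is $\#\mathrm P_1$-hard. The weight of an atom is a fixed rational that depends only on its relation and its truth value. So it suffices to count the models with each possible vector of relation cardinalities.

Write $\psi$ as a circuit of AND and NOT gates. Take a vertex for each ground atom, and a vertex for each gate and each tuple $\bar x$. After splitting on the equalities within $\bar x$, represent each equality atom by $z_0$ or $z_1$.

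For each $\bar x$, charge the following penalties:

- for an AND gate with inputs $u,u'$ and output $y$, the amount $uu'-2uy-2u'y+3y$ [Rosenberg, 1975];
- for a NOT gate with input $u$ and output $y$, the amount $(u+y-1)^2$;
- for the output $y$ of the circuit, the amount $1-y$.

All penalties are non-negative. Their total is zero exactly when every gate is correct and the sentence holds. So each model has exactly one extension with total penalty zero.

For bits, $u=[u\ne z_0]$ and $2uu'=u+u'-[u\ne u']$. Add edge rules joining the inputs and output of each gate to one another and to $z_0$. Also join the circuit output to $z_0$, and each atom to $z_0$. The total penalty and all relation cardinalities are now affine functions of the numbers $k_j$. The cut table therefore gives the required counts. ∎

### 4.3 From Colours to Cuts

Let $G_n$ have $\nu$ vertices other than $z_0,z_1$. Form a parametrized graph $H_n$ from it as follows.

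1. Give each of these vertices $u$ a new partner $u'$, joined to $u$.
2. Join all $2\nu$ resulting vertices to both $z_0$ and $z_1$, and join $z_0$ to $z_1$.
3. For each edge rule introduced so far, including those of $G_n$, add two rules with the same substitutions. They place a loop at the first end and at the second end of the edge, respectively.

Let $E_1,\dots,E_h$ be the edge sets of the rules of $H_n$. A colouring $\chi$ of its vertices by $\Delta$ is **positive** if $A$ is positive on every edge. Since $H_n$ is connected, this means that all colours lie in one block. The number of positive colourings is thus
$$\sum_{\text{blocks }C}|C|^{2\nu+2}.\tag{3}$$

The **profile** of a positive colouring is $(\lambda_1,\dots,\lambda_h)$, where
$$\lambda_j=\prod_{uv\in E_j}A(\chi(u),\chi(v)).$$

**Lemma 9.** *The cut table of $G_n$ can be computed in polynomial time from the numbers of positive colourings of $H_n$ with each profile.*

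*Proof.* Because of the loop rules, the profile determines the product of $c$ over each rule present before step 3. It therefore determines whether the following three conditions hold:
$$c(\chi(z_0),\chi(z_1))=\theta,$$
$$\prod_{u\ne z_0,z_1}c(\chi(u),\chi(z_0))\,c(\chi(u),\chi(z_1))=\theta^{2\nu},$$
$$\prod_{\text{partners }u,u'}c(\chi(u),\chi(u'))=\theta^{\nu}.$$

Assume the first condition. A term of the second product equals $\theta$ if $\chi(u)$ lies in $[\chi(z_0)]$ or $[\chi(z_1)]$, and is at most $\theta^2$ otherwise. So the second condition says that all colours lie in these two classes. Given this, the third condition says that partners lie in different classes.

A colouring that satisfies all three conditions induces a labelling of $G_n$ by bits. The product of $c$ over rule $j$ of $G_n$ is $\theta^{k_j}$, so the profile determines the cut counts. Every labelling is induced by the same positive number of colourings, namely
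$$\sum_{(a,b):\,c(a,b)=\theta}\big(|[a]|\cdot|[b]|\big)^{\nu}.$$
Dividing by this number gives the cut table. ∎

### 4.4 Reading the Counts from One Model

Ground reductions recover such counts by interpolating over the number of parallel copies of each edge [Dyer and Greenhill, 2000; Bulatov and Grohe, 2005]. With one population, that number cannot be varied separately from the graph. Instead we make it large enough that one answer contains all the counts.

We use the following case of Baker's theorem [Baker, 1975, Theorem 3.1]. For fixed distinct primes $p_1,\dots,p_\ell$, there is a constant $C$ such that
$$\Big|\sum_i b_i\log p_i\Big|\ge X^{-C}$$
whenever $X\ge2$ and the $b_i$ are integers, not all zero, with $|b_i|\le X$.

*Proof of Theorem 1(b).* We may assume that $n$ is at least 2 and large enough for every rule to have an edge.

**The model.** Let $p_1,\dots,p_\ell$ be the primes in the numerators and denominators of the non-zero entries of $A$. Write $e_i(\lambda)$ for the exponent of $p_i$ in $\lambda$. Choose a fixed power $L$ of $n$ such that every profile satisfies $|e_i(\lambda_j)|<L/2$. Put
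$$\Lambda(\chi)=\prod_{j=1}^h\lambda_j^{\,L^{j-1}}.$$
The profile can be read from $\Lambda(\chi)$ by writing its exponents in base $L$ with signed digits. Moreover, $\Lambda(\chi)$ belongs to the set
$$\mathcal L=\Big\{\prod_i p_i^{b_i}:\ b_i\in\mathbb Z,\ |b_i|\le L^h\Big\},$$
which has polynomial size. Let $N_\Lambda$ be the number of positive colourings with value $\Lambda$. By Lemmas 8 and 9, it suffices to recover the vector $N=(N_\Lambda)$.

Set $T=2L^h\,2^{|\mathcal L|}\,|\Delta|^{4\nu+4}$, whose logarithm is polynomially bounded in $n$. Choose a fixed power $m$ of $n$ with $m>(4L^h)^C\log T$. Let $\mathcal L^2$ be the set of products of two elements of $\mathcal L$, which contains $\mathcal L$. By Baker's theorem,
$$\Lambda^m>T\,\Lambda'^{\,m}\qquad\text{whenever }\Lambda>\Lambda'\text{ in }\mathcal L^2.\tag{4}$$

Replace each vertex of $H_n$ by a tuple of random variables holding a colour. Replace each edge of $E_j$ by $mL^{j-1}$ copies of the gadget. This number is a fixed power of $n$, so the copies are produced by adding a fixed number of parameters to the gadget's internal PRVs and parfactors.

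The result is one fixed $\Gamma$-model. Apart from a known power of $|D|$, due to internal variables that occur in no factor, its partition function is
$$Z'=\sum_{\Lambda\in\mathcal L}N_\Lambda\,\Lambda^m.$$
All numbers here have polynomially many bits.

**The partition function.** Let $\Lambda$ be the largest element of $\mathcal L$. The entries of $N$ sum to at most $T$, so (4) gives $N_\Lambda=\lfloor Z'/\Lambda^m\rfloor$. Subtract this term and continue downwards through $\mathcal L$. This recovers $N$.

**Probabilities.** Choose one edge of each rule, using the first few individuals. Suppose that we are given the joint distribution of the finitely many variables at the ends of these edges.

The colouring $\chi$ has probability $\Lambda(\chi)^m/Z'$, and all edges of a rule have the same marginal. By linearity of expectation, we can compute $\rho_i=\mathbb E[e_i(\Lambda(\chi))]$ for each $i$. Then $N$ is a non-zero integer solution of the known system
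$$\sum_{\Lambda\in\mathcal L}x_\Lambda\,(e_i(\Lambda)-\rho_i)\,\Lambda^m=0\qquad(i=1,\dots,\ell).\tag{5}$$

A basis for the lattice of integer solutions can be found in polynomial time [Schrijver, 1986, Chapter 5]. Lattice reduction [Lenstra et al., 1982] finds, in polynomial time, a non-zero solution $x$ whose Euclidean length is within a factor $2^{|\mathcal L|/2}$ of the shortest. In particular, $\|x\|_1\le2^{|\mathcal L|}\|N\|_1$.

We claim that $x$ is a multiple of $N$. Since both satisfy (5),
$$\sum_{\Lambda,\Lambda'}N_\Lambda\, x_{\Lambda'}\,\big(e_i(\Lambda')-e_i(\Lambda)\big)\,(\Lambda\Lambda')^m=0.$$
Collect the terms with the same product $\Lambda\Lambda'$. The resulting coefficients are integers whose absolute values sum to at most $T$. By (4), the largest product with a non-zero coefficient could not be cancelled. So all these coefficients vanish.

Consider the Laurent polynomials
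$$F=\sum_\Lambda N_\Lambda\prod_iX_i^{e_i(\Lambda)},\qquad \widetilde F=\sum_\Lambda x_\Lambda\prod_iX_i^{e_i(\Lambda)}.$$
The vanishing of the coefficients says that $F\,\partial_i\widetilde F-\widetilde F\,\partial_iF=0$ for every $i$. Hence $\widetilde F/F$ is constant, which proves the claim. The sum of the entries of $N$ is given by (3), and this fixes the multiple. ∎

### 4.5 No Closed Form

The last part of Theorem 1 follows from a limit on the exponential rates that one expression can contain.

**Lemma 10.** *Suppose that an expression in one size $m$ has $k$ additions. Suppose that for all large $m$ it equals a finite sum $\sum_\lambda C_\lambda\lambda^m$, with distinct bases $\lambda>0$ and coefficients $C_\lambda>0$. Then all ratios of these bases lie in a subgroup of $\mathbb R_{>0}$ with at most $k$ generators.*

*Proof.* Let $\mathcal G$ be a subgroup of $\mathbb R_{>0}$. Call a function $\epsilon(m)$ **$\mathcal G$-small** if, for every $\rho>0$, it is within $O(\rho^m)$ of a finite sum of terms $q(m)\gamma^m$. Here each $q$ is a real polynomial, and each $\gamma$ is an element of $\mathcal G$ less than 1.

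Such functions decay exponentially. They are closed under sums, products and multiplication by polynomials. By truncating Taylor series, they are also closed under $\epsilon\mapsto e^\epsilon-1$ and $\epsilon\mapsto\log(1+\epsilon)$.

We show by induction that an expression $f$ with $k$ additions satisfies $\log f=P+\epsilon$. Here $P$ is a real polynomial, and $\epsilon$ is $\mathcal G$-small for a group $\mathcal G$ with at most $k$ generators. Constants, products, quotients and polynomial powers are immediate.

For a sum $f_1+f_2$, join the generators for the two terms, and order the terms so that $P_2-P_1$ is bounded above for large $m$. Then
$$\log(f_1+f_2)=\log f_1+\log\big(1+e^{P_2-P_1}e^{\epsilon_2-\epsilon_1}\big).$$
There are three cases.

- If $P_2-P_1$ is constant, the last term is a constant plus a small function.
- If it is linear with slope $-\beta<0$, the last term is small once $e^{-\beta}$ is added as a generator.
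- If it has higher degree, the last term is $O(\rho^m)$ for every $\rho>0$.

This completes the induction.

Now let $\lambda_0$ be the largest base in the given sum. Necessarily $e^{P(m)}=C_{\lambda_0}\lambda_0^m$, so $\sum_{\lambda\ne\lambda_0}C_\lambda(\lambda/\lambda_0)^m$ is $\mathcal G$-small. Take $\rho$ below all the ratios $\lambda/\lambda_0$. Terms with different positive bases above $\rho$ cannot cancel to within $O(\rho^m)$. Hence each $\lambda/\lambda_0$ lies in $\mathcal G$. ∎

We also need a theorem of Evertse et al. [2002, Theorem 1.1]. For non-zero complex numbers $\alpha_1,\dots,\alpha_J$, consider the solutions of $\sum_i\alpha_ix_i=1$ in a subgroup of $(\mathbb C^*)^J$ of finite rank $R$. At most $\exp((6J)^{3J}(R+1))$ of them have no vanishing non-empty subsum.

*Proof of Theorem 1(c).* Take populations of sizes $n$ and $m$. Give every individual a colour, and place one gadget between each pair of individuals from different populations. Then
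$$Z(n,m)=\sum_{u\in\Delta^n}\Big(\sum_{w\in\Delta}\prod_{i=1}^nA(u_i,w)\Big)^m.$$

Choose colours $a,b$ with $c(a,b)=\theta$. Let $\gamma_1,\dots,\gamma_J$ be the distinct values of $A(a,w)/A(b,w)$ as $w$ ranges over their block. Since $c(a,b)<1$, we have $J\ge2$.

Fix $n\ge1$. Taking $k$ of the $u_i$ to be $a$ and the rest to be $b$ shows that the bases of $Z(n,m)$ include
$$y_k=\sum_{j=1}^J\beta_j\gamma_j^{\,k}\qquad(0\le k\le n),$$
where the $\beta_j>0$ depend on $n$ but not on $k$. If $Z$ has a closed form, Lemma 10 places all ratios $y_{k'}/y_k$ in a group whose rank is bounded independently of $n$.

Write $\prod_j(X-\gamma_j)=\sum_{i=0}^J\alpha_iX^i$. All the $\alpha_i$ are non-zero, because the roots are positive. For $0\le k\le n-J$ we have
$$\sum_{i=1}^J\Big(-\frac{\alpha_i}{\alpha_0}\Big)\frac{y_{k+i}}{y_k}=1.$$
These solutions are distinct, since $y_{k+1}/y_k$ is strictly increasing by the Cauchy–Schwarz inequality.

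The subsum over a non-empty set $I\subseteq\{1,\dots,J\}$ vanishes exactly when $\sum_j\beta_j\,q_I(\gamma_j)\,\gamma_j^k=0$, where $q_I=\sum_{i\in I}\alpha_iX^i$. By Descartes' rule of signs, $q_I$ has at most $J-1$ positive roots. So this is a non-zero real exponential sum with at most $J$ terms, and it vanishes for at most $J-1$ values of $k$.

There remain at least $n-J+1-2^J(J-1)$ solutions with no vanishing subsum, all in a group of bounded rank. For large $n$ this contradicts the theorem of Evertse et al. ∎

## 5 Conclusion

When models are classified by their non-negative rational tables, the question of whether exact inference can be completely lifted has a sharp answer.

- If the tables are balanced, every fixed model has a closed form and is solved with logarithmically many arithmetic operations. Neither the arities of its PRVs nor the connectivity of its grounding is an obstacle.
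- If they are not, some fixed model has $\#\mathrm P_1$-hard exact inference, and some model has no closed form.

The second statement concerns the worst model over a set of tables. Many particular models with unbalanced tables are tractable because of their structure, and Corollary 7 shows one way of combining the two sources of tractability.

Two questions remain. Our compilation is independent of the population sizes, but its termination rests on Dickson's lemma, and we have no useful bound on its cost in terms of the model. Also, the ground dichotomy extends to complex tables [Cai and Chen, 2017]. Cancellation invalidates the proof of Lemma 2 there, and we do not know whether all tractable complex tables allow inference with polylogarithmically many operations.

## References

E. Aichinger, P. Mayr and R. McKenzie. On the number of finite algebraic structures. *J. Eur. Math. Soc.* 16, 2014.

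A. Baker. *Transcendental Number Theory*. Cambridge University Press, 1975.

P. Beame, G. Van den Broeck, E. Gribkoff and D. Suciu. Symmetric weighted first-order model counting. *PODS*, 2015. arXiv:1412.1505.

A. Bulatov. The complexity of the counting constraint satisfaction problem. *J. ACM* 60, 2013.

A. Bulatov and V. Dalmau. A simple algorithm for Mal'tsev constraints. *SIAM J. Comput.* 36, 2006.

A. Bulatov and M. Grohe. The complexity of partition functions. *Theor. Comput. Sci.* 348, 2005.

J.-Y. Cai and X. Chen. Complexity of counting CSP with complex weights. *J. ACM* 64, 2017.

J.-Y. Cai, X. Chen and P. Lu. Non-negative weighted #CSPs: an effective complexity dichotomy. *CCC*, 2011. arXiv:1012.5659.

T. Church, J. Ellenberg, B. Farb and R. Nagpal. FI-modules over Noetherian rings. *Geom. Topol.* 18, 2014.

M. Dyer and C. Greenhill. The complexity of counting graph homomorphisms. *Random Struct. Algorithms* 17, 2000.

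M. Dyer and D. Richerby. An effective dichotomy for the counting constraint satisfaction problem. *SIAM J. Comput.* 42, 2013.

J.-H. Evertse, H. P. Schlickewei and W. M. Schmidt. Linear equations in variables which lie in a multiplicative group. *Ann. of Math.* 155, 2002.

M. Jaeger. Lower complexity bounds for lifted inference. *Theory Pract. Log. Program.* 15, 2015.

S. M. Kazemi, A. Kimmig, G. Van den Broeck and D. Poole. New liftable classes for first-order probabilistic inference. *NIPS*, 2016.

B. Klin, E. Kopczyński, J. Ochremiak and S. Toruńczyk. Locally finite constraint satisfaction problems. *LICS*, 2015.

O. Kuželka. Weighted first-order model counting in the two-variable fragment with counting quantifiers. *J. Artif. Intell. Res.* 70, 2021.

A. K. Lenstra, H. W. Lenstra and L. Lovász. Factoring polynomials with rational coefficients. *Math. Ann.* 261, 1982.

B. Milch, L. Zettlemoyer, K. Kersting, M. Haimes and L. P. Kaelbling. Lifted probabilistic inference with counting formulas. *AAAI*, 2008.

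D. Poole. First-order probabilistic inference. *IJCAI*, 2003.

D. Poole, F. Bacchus and J. Kisyński. Towards completely lifted search-based probabilistic inference. arXiv:1107.4035, 2011.

I. G. Rosenberg. Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle* 17, 1975.

S. Sam and A. Snowden. Gröbner methods for representations of combinatorial categories. *J. Amer. Math. Soc.* 30, 2017.

A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.

J. Tóth, Q. Kuang, K. Zou, V. Kůla, Y. Wang, Y. Wang and O. Kuželka. Weighted first-order model counting over ordered domains. arXiv:2608.10877, 2026.

R. Valk and M. Jantzen. The residue of vector sets with applications to decidability problems in Petri nets. *Acta Inform.* 21, 1985.

G. Van den Broeck. On the completeness of first-order knowledge compilation for lifted probabilistic inference. *NIPS*, 2011.

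G. Van den Broeck, W. Meert and A. Darwiche. Skolemization for weighted first-order model counting. *KR*, 2014.
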